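# A critical dimension for manifold structure in graph embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral embedding of a latent position graph is expected to lie near a low-dimensional manifold in a space of infinite dimension. This article determines for which embedding dimensions that is true of every node. If the eigenvalues standing clear of the noise are retained, the largest positional error vanishes, whatever their gaps and signs. If more are retained, the answer depends on the dimension $d$ of the latent space. For a smooth positive kernel on a closed manifold with $d\le4$, the error vanishes exactly when the embedding dimension is large enough to capture the signal and small against the square root of the degree. For each $d\ge5$ there is a smooth kernel of rank one for which embedding a dense graph on $n$ nodes into $\log^7n$ dimensions throws a node to a distance of order $n^{1/4}$ from the manifold. For dense graphs, an exact criterion identifies the kernels that tolerate a generous choice of dimension.

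## 1 Introduction

Manifold learning is routinely applied to graph embeddings, on the understanding that the points really are near a manifold. Rubin-Delanchy [1] gave this practice a model-based footing. Under a latent position model, the vectors which spectral embedding sets out to estimate lie on a set whose dimension is tied to that of the latent space, although the ambient dimension $D$, the rank of the kernel, is usually infinite. The intended link between those vectors and the computed embedding is *strong consistency*, meaning that the largest positional error tends to zero. In [1] this link is supplied by [2] when $D<\infty$, and is left open when $D=\infty$.

For infinite rank, there are results at a fixed embedding dimension $\hat D$ [3], and results for the average error at growing $\hat D$ [4]. The closest work is by Tang and Cape [5], who bound the largest error relative to a rank-$\hat D$ truncation. Their theory reaches logarithmic degrees, but needs the gap between eigenvalues $\hat D$ and $\hat D+1$ to exceed the noise level. It therefore covers specially chosen dimensions, and none that reach into the noise. Taing and Levin [6] study overestimated dimensions in finite-rank signal-plus-noise models, where consistency rests on the surplus eigenvectors being delocalised.

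The first contribution of this article is a strong consistency theorem with no eigengap condition. With $\Delta$ denoting the largest expected degree, it applies simultaneously to every $\hat D$ that retains only eigenvalues of modulus at least $3\Delta^{1/2}$.

The main contribution concerns larger $\hat D$. These are common in practice, since a smooth kernel may produce only a handful of large eigenvalues. The regression experiment of [1], for instance, uses $\hat D=100$. The average error tolerates any $\hat D=o(\Delta^{1/2})$. The largest error is shown to do the same if a certain variational problem attains its infimum and, for dense graphs, only then. This condition is governed by the latent dimension. It holds for all smooth positive kernels on a closed manifold if and only if $d\le4$. On a ball the critical dimension is three, and on a cube it is two.

Above the critical dimension, nodes near the most strongly connected position can be so rare that each carries a noise eigenvector of its own. Lee and Schnelli [7] found a transition of this kind for Wigner matrices with a random diagonal, and localisation at nodes of high degree is known for Erdős–Rényi graphs of logarithmic degree [8]. Here it occurs with all edge probabilities bounded away from zero and one.

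Several ideas are borrowed from random matrix theory. The variational problem is Lehner's formula for a spectral edge [9]. The associated equation, its $L^2$ bound, and the passage from that bound to boundedness through regularity are due to Ajanki, Erdős and Krüger [10], whose delocalisation theorem [11] assumes a bounded solution. The continuity argument for resolvents follows [12], and series expansions of eigenvectors appear in [13]. No existing local law is invoked, because sparse graphs, infinite-rank signals and unbounded solutions all have to be covered.

Section 2 sets out the model. Section 3 treats eigenvalues clear of the noise, and Section 4 gives the criterion and the critical dimension. Proofs are in the Supplementary Material.

## 2 Definitions and examples

**Definition 1 (Latent position model).** Let $\mu$ be a probability measure of full support on a compact metric space $\mathcal Z$. Let $f\ge0$ be a continuous symmetric kernel, scaled so that $\max_x\int f(x,y)\,d\mu(y)=1$, and let $\rho=\rho_n>0$ satisfy $\rho f\le1$. Given independent $Z_1,\dots,Z_n\sim\mu$, the adjacency matrix is symmetric with zero diagonal and
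$$A_{ij}\overset{ind}{\sim}\text{Bernoulli}\{\rho f(Z_i,Z_j)\},\qquad i<j.$$
Put $\Delta=n\rho$. The graph is *dense* if $\rho$ is constant and *sparse* if $\rho\to0$.

**Definition 2 (Adjacency spectral embedding).** Let the diagonal matrix $\hat\Lambda$ hold the $\hat D$ eigenvalues of $A$ of largest modulus, and let $\hat U$ hold corresponding orthonormal eigenvectors. The points $\hat X_1,\dots,\hat X_n$ are the rows of $\rho^{-1/2}\hat U|\hat\Lambda|^{1/2}$.

The integral operator of $f$ on $L^2(\mu)$ has non-zero eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with continuous orthonormal eigenfunctions $u_k$. Both sequences are continued by zeros if the rank is finite. Define
$$\phi(x)=\big(|\lambda_k|^{1/2}u_k(x)\big)_{k\ge1},\qquad X_i=\phi(Z_i),\qquad\mathcal M=\phi(\mathcal Z).$$
This is the construction of [1], with $\mu$ in place of Lebesgue measure. For positive-definite $f$ the two manifolds are isometric.

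**Assumption 1.** $\phi$ is a continuous map into $\ell^2$.

This is automatic for positive-definite $f$, by Mercer's theorem. The curvature assumption of [1] amounts to asking that $\phi$ be $\alpha$-Hölder.

**Assumption 2.** $\Delta/\log^{12}n\to\infty$.

The largest positional error is
$$\operatorname{err}(\hat D)=\inf_Q\max_{i\le n}\|Q\hat X_i-X_i\|,$$
where $Q$ ranges over linear isometries $\mathbb R^{\hat D}\to\ell^2$. If it vanishes, the aligned point cloud converges to $\mathcal M$ in Hausdorff distance. Bounds are expressed through
$$\tau(t)=\sup_x\sum_k\min(|\lambda_k|,t)\,u_k(x)^2,\qquad D_n=\Delta^{1/2}\tau(\Delta^{-1/2})+\log^6n .$$
The ratio $\tau(t)/t$ is a version of the maximal degrees of freedom of [14], and $D_n$ acts as an effective ambient dimension. The function $\tau$ is increasing and subadditive. By Dini's theorem $\tau(t)\to0$ as $t\to0$, so that $D_n=o(\Delta^{1/2})$.

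**Example 1 (Hölder manifolds).** Suppose that $\phi$ is $\alpha$-Hölder and that balls of small radius $r$ have measure at least $cr^d$. Let $B$ be diagonal with entries $\min(1,t/|\lambda_k|)^{1/2}$, and let $\bar\phi$ be the average of $\phi$ over the ball of radius $r$ about $x$. Then $\|B\{\phi(x)-\bar\phi\}\|^2=O(r^{2\alpha})$, and Bessel's inequality gives $\|B\bar\phi\|^2\le t/(cr^d)$. Optimising over $r$ gives $\tau(t)=O(t^{2\alpha/(2\alpha+d)})$. ∎

## 3 Consistency of spectral embedding

A bound holds *uniformly* in $\hat D$ if the supremum over $\hat D$ of the ratio of its two sides is bounded in probability. Such a bound allows $\hat D$ to be chosen from the data.

**Theorem 1.** *Under Assumptions 1–2, uniformly over all $\hat D$ for which the retained eigenvalues have modulus at least $3\Delta^{1/2}$,*
$$\operatorname{err}(\hat D)^2=O_{\mathbb P}\Big\{\tau(|\lambda_{\hat D+1}|)+\frac{D_n}{\Delta^{1/2}}\Big\}.$$
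*If all such eigenvalues are retained, the first term may be omitted, and $\operatorname{err}(\hat D)\to0$ in probability.*

The proof works with any constant above 2 in place of 3, and the largest observed degree is $\{1+o_{\mathbb P}(1)\}\Delta$. Thresholding the eigenvalues, as in [15], is therefore a strongly consistent rule which needs no knowledge of the model. In Example 1 its squared error is $O_{\mathbb P}(\Delta^{-\alpha/(2\alpha+d)}+\Delta^{-1/2}\log^6n)$.

## 4 Embedding past the noise level

The remaining eigenvectors depend on the edge variances. Put $s=f(1-\rho f)$ for a dense graph and $s=f$ for a sparse one, and write $Sm(x)=\int s(x,y)m(y)\,d\mu(y)$.

**Assumption 3.** The graph is either dense or sparse, and $s>0$ everywhere.

Define
$$E_*=\inf_{m}\ \max_{x}\Big\{\frac1{m(x)}+Sm(x)\Big\},\tag{1}$$
the infimum being over positive continuous functions.

**Lemma 2.** *Under Assumption 3, $0<E_*\le2$ and the following hold.*

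1. *For $E>E_*$ there is a least positive continuous $m_E$ with $1/m_E+Sm_E\le E$, and it gives equality.*
2. *As $E\downarrow E_*$, $m_E$ increases to some $m_*\in L^2(\mu)$. The function*
$$\gamma:=1/m_*=E_*-Sm_*$$
*is continuous and non-negative. The infimum (1) is attained if and only if $\min\gamma>0$.*
3. *The operator with kernel $m_*(x)s(x,y)m_*(y)$ has norm $\theta_*\le1$, and $S(m_*^2W)=\theta_*W$ for some positive continuous $W$. If $\theta_*<1$ then $\min\gamma=0$.*

Informally, the noise eigenvalues end at $\pm E_*\Delta^{1/2}$, and the extreme noise eigenvectors have amplitude comparable to $n^{-1/2}/\gamma(Z_i)$ at node $i$.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) If $\operatorname{err}(\hat D)\to0$ in probability for a deterministic sequence $\hat D$, then*
$$\lambda_{\hat D+1}\to0\quad\text{and}\quad\hat D=o(\Delta^{1/2}).\tag{2}$$

*(b) If $\min\gamma>0$, then (2) is also sufficient. Uniformly over $\hat D\le\Delta^{1/2}$,*
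$$\operatorname{err}(\hat D)^2=O_{\mathbb P}\Big\{\tau(|\lambda_{\hat D+1}|)+\frac{\hat D+D_n}{\Delta^{1/2}}\Big\}.$$

*(c) If $\min\gamma=0$ and the graph is dense, there is a sequence satisfying (2) along which $\operatorname{err}(\hat D)\to\infty$ in probability.*

The failure in (c) cannot be seen in the mean squared error, to which each coordinate not covered by Theorem 1 adds only $O(\Delta^{-1/2})$. Under a non-degeneracy condition, the failure begins just past the effective dimension and is as large as it could be.

**Theorem 4.** *Let Assumptions 1–3 hold for a dense graph. Let $\mathcal Z$ be a closed smooth manifold of dimension $d\ge5$, let $\mu$ have a density bounded above and away from zero, and let $f$ be $C^2$. Suppose that $\theta_*<1$ and that $\gamma$ has a non-singular Hessian at each of its zeros. If $\hat D/D_n\to\infty$, then*
$$\operatorname{err}(\hat D)\asymp_{\mathbb P}n^{1/4}.$$

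The latent dimension enters because $\gamma$ is as smooth as the kernel, while $\gamma^{-2}$ is integrable. At an interior zero this requires $\|x\|^{-4}$ to be locally integrable in $\mathbb R^d$.

**Corollary 5 (Critical dimension).** *Let $\mathcal Z$ be a closed smooth $d$-manifold, and let $\mu$ have a density bounded above and away from zero.*

1. *If $d\le4$, then for every $C^2$ kernel, under Assumptions 1–3, strong consistency is equivalent to (2).*
2. *If $d\ge5$, there is a dense model with a smooth rank-one kernel, satisfying Assumptions 1–3, for which $\operatorname{err}(\hat D)\asymp_{\mathbb P}n^{1/4}$ whenever $\hat D\ge\log^7n$.*

*If $\mathcal Z$ is instead a closed ball in $\mathbb R^d$, the conclusion of part 1 holds if and only if $d\le3$. If $\mathcal Z=[0,1]^d$, it holds if and only if $d\le2$.*

**Example 2 (Translation-invariant kernels).** Let $f$ be translation-invariant on a torus of any dimension, with $\mu$ uniform, and let Assumption 3 hold. Suppose $|\lambda_k|\asymp k^{-a}$ with $a>1$, the signs and multiplicities being arbitrary. The eigenfunctions are uniformly bounded, so Assumption 1 holds and $\tau(t)\asymp t^{1-1/a}$. By symmetry $\gamma$ is constant, hence positive. If $\Delta\ge\log^{12a}n$ then, uniformly over $1\le\hat D\le\Delta^{1/2}$,
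$$\operatorname{err}(\hat D)^2\asymp_{\mathbb P}\hat D^{1-a}+\hat D/\Delta^{1/2}.$$
The lower bound is proved in the Supplementary Material. Theorem 3(b) is thus sharp here at every dimension in its range. ∎

## 5 Conclusion

Every node of a spectral embedding is close to the manifold of [1], in infinite ambient dimension, provided that the embedding stops at the noise level. Whether it may safely go further depends on the intrinsic dimension. Up to the critical dimension the largest error tolerates the same range of $\hat D$ as the average error. Above it, that range can shrink from $n^{1/2}$ to a power of $\log n$.

Theorems 3(c) and 4 are proved for dense graphs only, and their sparse analogues are left open. The power of the logarithm in Assumption 2 has not been optimised, and Laplacian embedding has not been considered.

---

# Supplementary material

## A. Notation and preliminary estimates

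Put $L=\log^3n$, so that $L^2\le D_n=o(\Delta^{1/2})$. Let $H=A/\Delta^{1/2}$, with eigenvalues $h_1\ge\dots\ge h_n$, and let $\nu_i$ be its spectral measure at the coordinate vector $e_i$. Rescale the points as
$$\psi_i=\Delta^{1/4}n^{-1/2}X_i,\qquad\hat\psi_i=\Delta^{1/4}n^{-1/2}\hat X_i,$$
and let $\Psi:\ell^2\to\mathbb R^n$ have rows $\psi_i$. With $J=\operatorname{diag}(\operatorname{sgn}\lambda_k)$, taking $\operatorname{sgn}0=1$, write
$$H=P+\Xi,\qquad P=\Psi J\Psi^*,\qquad\Sigma=\Psi^*\Psi,\qquad\Sigma_0=\mathbb E\Sigma=\Delta^{1/2}\operatorname{diag}(|\lambda_k|).$$

A superscript $(i)$ means that row and column $i$ are deleted. Resolvents, projections and eigenvectors of such minors are padded with zeros. Let $a_i=p_i+\xi_i$ be the $i$th columns of $H$, $P$ and $\Xi$, with the $i$th entry set to zero. Given the positions, $\xi_i$ is independent of $H^{(i)}$. Its entries $j\ne i$ are independent, centred and bounded by $\Delta^{-1/2}$, with variances $\{f(1-\rho f)\}(Z_i,Z_j)/n$.

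By [16], a symmetric matrix with independent centred entries, bounded by $b$ and with row sums of variances at most $\sigma^2$, has norm at most $(2+\epsilon)\sigma+t$ with probability at least $1-n\exp\{-t^2/(C_\epsilon b^2)\}$. The diagonal of $\Xi$ is $o(1)$, and $\mathbb E\|\Sigma-\Sigma_0\|_{\rm HS}^2\le\sup\|\phi\|^4$. Together with Bernstein's inequality for the degrees, this shows that the event
$$\|\Xi\|\le2.1,\qquad\max_i\|a_i\|^2\le2,\qquad\|\Sigma-\Sigma_0\|_{\rm HS}\le K\tag{3}$$
has probability at least $1-O(K^{-2})-o(1)$.

All estimates below are made on (3), intersected with events of probability tending to one. Implied constants may depend on $f$, $\mu$, $K$ and, for dense graphs, $\rho$. Nothing depends on the sign of $J$ or $\Xi$, so **every statement about $H$ also applies to $-H$**.

**Lemma 6.** *Condition on the positions and let $\xi=\xi_i$. Let $B$ be a fixed complex symmetric matrix and $R$ a fixed linear map into a Hilbert space. Put $\kappa(R)=\|R\|/\sqrt n+\max_j\|Re_j\|/\sqrt\Delta$. With probability at least $1-n^{-100}$,*
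$$|\xi^\top B\xi-\mathbb E\xi^\top B\xi|\lesssim L\Big\{\frac{\|B\|_{\rm HS}}n+\frac{\|\operatorname{diag}B\|_2+\max_j\|Be_j\|}{\sqrt{n\Delta}}+\frac{\max_{j,k}|B_{jk}|}\Delta\Big\},\tag{4}$$
$$\|R\xi\|\lesssim\|R\|_{\rm HS}/\sqrt n+L\kappa(R),\tag{5}$$
*and, under Assumption 3,*
$$\|R\xi\|=(\mathbb E\|R\xi\|^2)^{1/2}+O\{L\kappa(R)\}.\tag{6}$$

*Proof.* Write $\xi(j)$ for the entries. For fixed vectors $v_j$, Bernstein's inequality in Hilbert space [17] gives
$$\Big\|\sum_j\xi(j)v_j\Big\|\lesssim\log n\,\Big\{\Big(\sum_j\|v_j\|^2/n\Big)^{1/2}+\max_j\|v_j\|/\sqrt\Delta\Big\}$$
with probability at least $1-n^{-200}$. The diagonal part of (4) follows from the scalar Bernstein inequality, since $\xi(j)^2\le1/\Delta$ has variance $O\{1/(n\Delta)\}$.

Let $B_0$ be the off-diagonal part of $B$. By [18], $\mathbb P(|\xi^\top B_0\xi|>t)\le C\,\mathbb P(C|\xi^\top B_0\xi'|>t)$, where $\xi'$ is an independent copy and $C$ is absolute. Apply the displayed inequality to $B_0\xi'$, to each of its entries, and then to $\xi^\top(B_0\xi')$. This proves (4).

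Taking $B=\operatorname{Re}R^*R$ gives
$$\big|\|R\xi\|^2-\mathbb E\|R\xi\|^2\big|\lesssim L\kappa(R)\{\|R\|_{\rm HS}/\sqrt n+\kappa(R)\}.$$
This implies (5). It implies (6) because $\mathbb E\|R\xi\|^2\asymp\|R\|_{\rm HS}^2/n$ under Assumption 3. ∎

The lemma is applied conditionally on $H^{(i)}$. The matrices used are either projections onto consecutive eigenvectors of $H^{(i)}$, or are built from resolvents of norm at most $n$ at a point $z$ of a bounded set. A union bound over the indices and over a grid of mesh $n^{-20}$ makes the estimates simultaneous in all indices and all $z$, up to a negligible $O(n^{-10})$.

**Lemma 7.** *The following hold.*

1. *For $\vartheta\ge1$, $\ \vartheta\langle\psi_i,(\vartheta+\Sigma)^{-1}\psi_i\rangle\lesssim n^{-1}\Delta^{1/2}\tau(\vartheta\Delta^{-1/2})$. For $\vartheta=1$ the right side is at most $D_n/n$.*
2. *$H$ has $O(D_n)$ eigenvalues of modulus at least 3.*
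3. *$\big\||H|^{1/2}-(\Psi\Psi^*)^{1/2}\big\|\lesssim1$.*
4. *$p_i=H^{(i)}r_i+r_i'$, with $\|r_i\|+\|r_i'\|\lesssim(D_n/n)^{1/2}$.*

*Proof.* Part 1 follows from $\vartheta+\Sigma_0\preceq(1+K)(\vartheta+\Sigma)$. Summing it over $i$ gives $\operatorname{tr}\Sigma(1+\Sigma)^{-1}\lesssim D_n$. Since $\pm H\preceq\Psi\Psi^*+2.1$, part 2 follows.

Part 3 uses the inequality $\||B|^{1/2}-|B'|^{1/2}\|\le C\|B-B'\|^{1/2}$, valid for self-adjoint operators with an absolute constant [19]. Let $T=\Sigma^{1/2}-\Sigma_0^{1/2}$, so that $\|T\|\lesssim1$. Take matrix entries between eigenbases of $\Sigma$ and $\Sigma_0$, and use $|(\sqrt x-\sqrt y)\sqrt y|\le|x-y|$. This gives $\|T\Sigma_0^{1/2}\|_{\rm HS}\le K$. Hence
$$\Sigma^{1/2}J\Sigma^{1/2}-J\Sigma_0=T\Sigma_0^{1/2}J+J\Sigma_0^{1/2}T+TJT$$
has bounded norm, and so does $|\Sigma^{1/2}J\Sigma^{1/2}|^{1/2}-\Sigma^{1/2}$. Conjugating by the partial isometry in the polar decomposition of $\Psi$ bounds $|P|^{1/2}-(\Psi\Psi^*)^{1/2}$. Finally $\|H-P\|\le2.1$.

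For part 4, put $y=(1+\Sigma)^{-1}\psi_i$, so that $Pe_i=P\Psi y+\Psi Jy$. By part 1,
$$\|\Psi y\|^2+\|y\|^2=\langle\psi_i,y\rangle\lesssim D_n/n.$$
Also $\|\Psi Jy\|^2\le\|\Psi y\|^2+2K\|y\|^2$, because $J$ commutes with $\Sigma_0$. Deleting the $i$th coordinate gives
$$(1-\langle\psi_i,y\rangle)\,p_i=P^{(i)}(\Psi y)^{(i)}+(\Psi Jy)^{(i)}.$$
Now substitute $P^{(i)}=H^{(i)}-\Xi^{(i)}$. ∎

In particular, if $\Pi$ projects onto eigenvectors of $H^{(i)}$ with eigenvalues in $[0,4]$, then
$$\|\Pi p_i\|\lesssim(D_n/n)^{1/2}.\tag{7}$$

## B. Proof of Theorem 1

Let $Y=\Psi(1+\Sigma)^{-1/2}$. It has norm at most one, and rows of squared length $O(D_n/n)$. For $|z|=5/2$ put $\mathcal R=(z-\Xi)^{-1}$ and $\beta=\max_i\|Y^*\mathcal Re_i\|$. Both $\mathcal R$ and $\mathcal R^{(i)}$ have bounded norm, and the Schur complement formulae give
$$\mathcal Re_i=\mathcal R_{ii}(e_i+\mathcal R^{(i)}\xi_i),\qquad\mathcal R^{(i)}e_j=\mathcal Re_j-(\mathcal R^{(i)}\xi_i)_j\,\mathcal Re_i\quad(j\ne i).$$
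The second shows that the columns of $Y^*\mathcal R^{(i)}$ have length $O(\beta)$. The first and (5) then give $\beta\lesssim(D_n/n)^{1/2}+L\beta/\sqrt\Delta$, so $\beta\lesssim(D_n/n)^{1/2}$. By Cauchy's formula,
$$\|Y^*\Xi^je_i\|\lesssim(5/2)^j(D_n/n)^{1/2}\qquad\text{for all }i\text{ and all }j\ge0.\tag{8}$$

Let $\Theta=\hat\Lambda/\Delta^{1/2}$, so that $\|\Theta^{-1}\|\le1/3$, and put $\mathcal K=|\Theta|^{1/2}\Theta^{-1}\hat U^*\Psi J$. Iterating $\hat U^*=\Theta^{-1}\hat U^*(P+\Xi)$ gives
$$\hat\psi_i=\mathcal K\psi_i+\sum_{j\ge1}\Theta^{-j}\mathcal K(1+\Sigma)^{1/2}Y^*\Xi^je_i.\tag{9}$$
Lemma 7(3) gives $\|\Psi^*v\|\le\||H|^{1/2}v\|+O(\|v\|)$, whence $\|\mathcal K\|\lesssim1$. Since $P=H-\Xi$, we also have $\mathcal K\Psi^*=|\Theta|^{1/2}\hat U^*+O(1)$ in operator norm. For any operator $B$,
$$\|B(\vartheta+\Sigma)^{1/2}\|^2\le\vartheta\|B\|^2+\|B\Psi^*\|^2.\tag{10}$$
Thus $\Theta^{-1}\mathcal K(1+\Sigma)^{1/2}$ is bounded, and by (8) the series in (9) is $O\{(D_n/n)^{1/2}\}$.

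Choose an isometry $V:\mathbb R^n\to\ell^2$ with $\Psi^*=V(\Psi\Psi^*)^{1/2}$, and set $Q=V\hat U$ and $B=Q\mathcal K-I$. Let $\vartheta$ be one plus the largest modulus of a discarded eigenvalue of $H$. Then $\|B\|\lesssim1$, and
$$B\Psi^*=V\{\hat U|\Theta|^{1/2}\hat U^*-(\Psi\Psi^*)^{1/2}\}+O(1)$$
has norm $O(\vartheta^{1/2})$, by Lemma 7(3). By (10) and Lemma 7(1),
$$\|B\psi_i\|^2\lesssim\vartheta\langle\psi_i,(\vartheta+\Sigma)^{-1}\psi_i\rangle\lesssim n^{-1}\Delta^{1/2}\tau(\vartheta\Delta^{-1/2}).$$
Weyl's inequality, Lemma 7(3) and (3) give $\vartheta\lesssim1+\Delta^{1/2}|\lambda_{\hat D+1}|$. If all eigenvalues of modulus at least 3 are retained, then $\vartheta\le4$. Multiplying by $n\Delta^{-1/2}$ and using the subadditivity of $\tau$ completes the proof. ∎

## C. The variational problem

The following form of Schur's test is used for $\mu$ and for the empirical measure. For positive $q$ and real $v$,
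$$\int v\,Sv\le\int v^2\,Sq/q.\tag{11}$$
It follows from $2v(x)v(y)\le v(x)^2q(y)/q(x)+v(y)^2q(x)/q(y)$.

*Proof of Lemma 2.* Taking $m=1$ gives $E_*\le2$. Evaluating at a minimum of $m$ gives $E_*\ge2(\min s)^{1/2}$.

For $E>E_*$, iterate $m\mapsto1/(E-Sm)$ from zero. The iterates increase and stay below every positive continuous solution of $1/m+Sm\le E$. Their limit is the required $m_E$.

If $E_*<E'<E$, then $m_{E'}\ge m_E$, and $q=m_{E'}-m_E$ satisfies
$$q=m_Em_{E'}(E-E'+Sq)>m_E^2\,Sq.$$
By (11), $\int vSv\le\int v^2/m_E^2$. Taking $v=m_E^2$ gives $\int m_E^2\le1/\min s$. Monotone convergence now gives $m_*\in L^2(\mu)$, the formula for $\gamma$, and $\theta_*\le1$. If $\min\gamma>0$, then $m_*$ attains (1). If some $m$ attains (1), then $m_*\le m$, so $\min\gamma>0$.

The operator in part 3 is Hilbert–Schmidt with a positive kernel, so $\theta_*$ is an eigenvalue with a non-negative eigenfunction $\varphi$. Take $W=S(m_*\varphi)$. If $\min\gamma>0$, the function $m=m_*+tm_*^2W$ has $1/m+Sm=E_*-t(1-\theta_*)W+O(t^2)$. By (1), this rules out $\theta_*<1$. ∎

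*Proof of Corollary 5, given Theorems 3 and 4.* If $f$ is $C^2$, so is $\gamma=E_*-Sm_*$. Suppose that $\gamma$ has a zero.

- At an interior zero its gradient vanishes, so $\mu(\gamma\le t)\gtrsim t^{d/2}$.
- At a zero on the boundary of a ball its tangential derivatives vanish, so $\mu(\gamma\le t)\gtrsim t^{(d+1)/2}$.
- At any zero in a cube, $\mu(\gamma\le t)\gtrsim t^d$.

In the dimensions claimed the exponent is at most 2, which contradicts $\int\gamma^{-2}d\mu<\infty$. Hence $\min\gamma>0$, and Theorem 3 applies.

In higher dimensions there is a smooth $v\ge0$ with a single zero $x_*$ and $\int v^{-2}d\mu<\infty$. On a closed manifold take $v$ with a non-degenerate minimum, on the unit ball take $1-x_1$, and on the cube take $\sum_jx_j$. Put
$$w=\tfrac1{20}+\tfrac{19}{20}e^{-kv},$$
and let the edge probabilities be $w(x)w(y)/4$. Rescaling $s$ changes neither $\theta_*$ nor the zeros of $\gamma$. We may therefore take $s(x,y)=\sigma\{w(x)w(y)\}$, where $\sigma(t)=t(1-t/4)$ has derivative in $[1/2,1]$ on $[0,1]$.

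A constant test function gives $E_*\le2(\int w)^{1/2}$. Since $m_*\ge1/E_*$, the number $c=\int wm_*$ is at least $\frac12(\int w)^{1/2}$. Also $\gamma(x)\ge\gamma(x)-\gamma(x_*)\ge\frac c2\{1-w(x)\}$. As $s(x,y)\le w(x)w(y)$,
$$\theta_*\le\int w^2m_*^2\le\frac{16}{\int w}\int\frac{w^2}{(1-w)^2}\longrightarrow\frac{320}{361}\qquad(k\to\infty),$$
by dominated convergence. Fix $k$ with $\theta_*<1$. Then $\min\gamma=0$, and Theorem 3(c) applies.

Moreover, $\gamma$ is a smooth function of $w$ with strictly negative derivative. On a closed manifold its only zero is therefore $x_*$, and this zero is non-degenerate. The kernel has rank one, so $D_n\lesssim\log^6n$. Theorem 4 gives part 2. ∎

## D. The resolvent near the edge of the noise

Assumption 3 is in force from now on. For $v\in\mathbb C^n$ write
$$\langle v\rangle=\frac1n\sum_jv_j,\qquad S_nv(x)=\frac1n\sum_js(x,Z_j)v_j.$$
Functions on $\mathcal Z$ are identified with their values at the $Z_j$. By the law of large numbers, $\langle m_*^2\rangle\lesssim1$ and, uniformly on $\mathcal Z$,
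$$S_nm_*\to Sm_*,\qquad S_n(m_*^2W)\to\theta_*W.\tag{12}$$
In the setting of Theorem 4 the first limit also holds in $C^2$. In addition, $S_nv-Sv\to0$ uniformly over $v$ in any compact subset of $C(\mathcal Z)$.

For $z=E+\mathrm i\eta$, with $0\le E\le4$ and $1/n\le\eta\le1$, put
$$G=(z-H)^{-1},\qquad g_i=G_{ii},\qquad b_i=\operatorname{Re}(1/g_i),\qquad q_i=\|Ge_i\|^2=|\operatorname{Im}g_i|/\eta,$$
$$\mathcal N(z)=n\eta^2\langle q\rangle=\sum_k\frac{\eta^2}{|z-h_k|^2},\qquad\zeta=\Big(\frac{D_n\langle q\rangle}n\Big)^{1/2},\qquad\hat\gamma=E-S_n\operatorname{Re}g.$$
Here $\mathcal N$ is a smoothed count of the eigenvalues near $E$, and it increases with $\eta$. Jensen's inequality gives $q_i\ge(|z|^2+\|a_i\|^2)^{-1}\gtrsim1$. The Schur complement formulae read
$$\frac1{g_i}=z-a_i^\top G^{(i)}a_i,\qquad Ge_i=g_i(e_i+G^{(i)}a_i),\qquad G=G^{(i)}+\frac{Ge_ie_i^\top G}{g_i}.\tag{13}$$
In particular,
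$$q_i=|g_i|^2(1+\|G^{(i)}a_i\|^2),\qquad|\operatorname{Im}(1/g_i)|=\eta(1+\|G^{(i)}a_i\|^2).\tag{14}$$
Call $z$ *tame* if $|g_i|$, $|G_{ij}/g_i|$ and $q_i/\langle q\rangle$ are at most $\log n$ for all $i\ne j$.

**Lemma 8.** *Fix a sufficiently small $\epsilon>0$. Suppose that $\mathcal N(z)\ge D_n/\epsilon^2$, and that either the graph is dense or $z$ is tame. Then, with constants independent of $\epsilon$:*

1. *$\|G^{(i)}a_i\|^2=\{1+O(\epsilon)\}S_nq(Z_i)$.*
2. *$\langle|g|^2\rangle\lesssim1$, $\ \mathcal N(z)\lesssim n\eta$ and $\zeta\lesssim\epsilon$.*
3. *$b_i=\hat\gamma(Z_i)+O(\zeta)+o(1)$, the last term being absent for dense graphs.*
4. *If $E\ge E_*-\epsilon$, then $\langle(|g|-m_*)_+\rangle\lesssim\epsilon^{1/3}$ and $\hat\gamma\ge\gamma+E-E_*-O(\epsilon^{1/3})$.*

*Proof.* The hypothesis says that $(D_n/n)^{1/2}/\eta\le\epsilon\langle q\rangle^{1/2}$. By Lemma 7(4),
$$G^{(i)}p_i=-r_i+G^{(i)}(zr_i+r_i'),\qquad\text{so}\qquad\|G^{(i)}p_i\|\lesssim\epsilon\langle q\rangle^{1/2}.\tag{15}$$
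If $z$ is tame, (13) gives
$$|G^{(i)}_{jk}|\lesssim\log^3n,\qquad\|G^{(i)}e_j\|^2\lesssim\langle q\rangle\log^3n.\tag{16}$$

*Part 1.* We have $L\kappa(G^{(i)})\lesssim\epsilon\langle q\rangle^{1/2}$. This follows from $\|G^{(i)}\|\le1/\eta$ if the graph is dense, and from that bound and (16) if $z$ is tame.

Let $V_i$ be diagonal with entries $s(Z_i,Z_j)/n$. The conditional mean of $\|G^{(i)}\xi_i\|^2$ is $\{1+o(1)\}\|G^{(i)}V_i^{1/2}\|_{\rm HS}^2$, while $\|GV_i^{1/2}\|_{\rm HS}^2=S_nq(Z_i)\asymp\langle q\rangle$. Since $G-G^{(i)}$ has rank one and norm at most $2/\eta$, the two Hilbert–Schmidt norms differ by $O\{1/(\eta\sqrt n)\}$. Now apply (6) and (15).

*Part 2.* Put $y=|g|$. Part 1 and (14) give $S_nq/q\le\{1+O(\epsilon)\}/y^2$. By (11),
$$\langle v\,S_nv\rangle\le\{1+O(\epsilon)\}\langle v^2/y^2\rangle\qquad\text{for all real }v.\tag{17}$$
Taking $v=y^2$ bounds $\langle y^2\rangle$. Hence $\eta\langle q\rangle\le\langle y\rangle\lesssim1$. This gives $\mathcal N\lesssim n\eta$ and $\zeta^2=D_n\eta^2\langle q\rangle^2/\mathcal N\lesssim\epsilon^2$.

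*Part 3.* Expand $a_i^\top G^{(i)}a_i$ using $a_i=p_i+\xi_i$. By (15) and $\|p_i\|\lesssim1$,
$$p_i^\top G^{(i)}p_i=-p_i^\top r_i+(G^{(i)}p_i)^\top(zr_i+r_i')=O(\zeta).$$
By (5), the cross term is $O(\zeta+L\|G^{(i)}p_i\|_\infty/\sqrt\Delta)$. This is $O(\zeta)$, by (15) for a dense graph, and by (15) and (16) for tame $z$.

In (4) with $B=G^{(i)}$, the first term is $O\{L(\langle q\rangle/n)^{1/2}\}=O(\zeta)$. For a dense graph it dominates the others. For tame $z$ the others are $o(1)$, by (16) and Assumption 2. Finally, $\operatorname{tr}V_iG^{(i)}=S_ng(Z_i)+O\{1/(n\eta)\}$, and $1/(n\eta)\le\zeta$. Take real parts in (13).

*Part 4.* By part 3, $1/y\ge b\ge E_*-S_ny-O(\epsilon)$. By (12), $1/m_*=E_*-S_nm_*+o(1)$. So $\delta=(y-m_*)_+$ satisfies
$$\frac{\delta}{ym_*}\le S_n\delta+O(\epsilon).$$
Multiply by $\delta$, average, and apply (17). Since $\delta\le y$,
$$\Big\langle\frac{\delta^3}{y^2m_*}\Big\rangle=\Big\langle\frac{\delta^2}{ym_*}-\frac{\delta^2}{y^2}\Big\rangle\lesssim\epsilon.$$
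Hölder's inequality gives $\langle\delta\rangle\lesssim\epsilon^{1/3}\langle ym_*^{1/2}\rangle^{2/3}\lesssim\epsilon^{1/3}$. The last claim follows from
$$\hat\gamma=\gamma+E-E_*+S_n(m_*-\operatorname{Re}g)+o(1).\tag{18}$$
∎

**Lemma 9.** *If $k=o(n)$, then $h_k\ge E_*-o(1)$.*

*Proof.* Suppose that $h_k\le E_*-2c$ for a fixed $c\in(0,E_*/2)$. Take $E=E_*-c$ and a fixed $\eta\le c$. Then $z$ is tame, $\mathcal N(z)\asymp n$ and $\zeta\to0$.

All but $o(n)$ indices have $\nu_i(E-c,\infty)\le(k/n)^{1/2}$. Every index has $\nu_i[-2,2]\ge1/2$, by (3). The unexceptional indices therefore satisfy
$$\operatorname{Re}g_i\ge1/20,\qquad|g_i|\le2/c,\qquad|\operatorname{Im}g_i|\le2\eta/c^2.$$
By Lemma 8(3), they have $\hat\gamma(Z_i)\ge c^2/100$ and $\operatorname{Re}g_i=1/\hat\gamma(Z_i)+O_c(\eta)$.

Since $\langle|g|\rangle\lesssim1$, the function $\hat\gamma$ lies in a fixed compact subset of $C(\mathcal Z)$. Every ball of fixed radius contains a positive proportion of the $Z_i$, so $\hat\gamma\ge c^2/200$ everywhere. It follows that
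$$\hat\gamma+S(1/\hat\gamma)\le E+O_c(\eta)+o(1).$$
For small $\eta$ this contradicts (1). ∎

The next lemma converts a lower bound on $b_i$, at one point $z$, into a bound on all the leading eigenvectors together.

**Lemma 10.** *Let $E=h_k\in[0,3]$, and let $\Pi_i$ be the spectral projection of $H^{(i)}$ on $(E,4]$. Then $\Pi_i$ has rank less than $k$, and*
$$\Big\{b_i-\frac{\|\Pi_ia_i\|^2}\eta-C\Big(\frac{D_n}\Delta\Big)^{1/2}\Big\}_+^2\ \nu_i[E,3]\le\|\Pi_ia_i\|^2+\eta^2\|G^{(i)}a_i\|^2.$$

*Proof.* The rank bound is Cauchy interlacing. Let $\omega$ be the spectral measure of $H^{(i)}$ at $a_i$. Let $\chi(t)$ equal $\eta^2/|z-t|^2$ for $t\le E$, one on $(E,4]$, and zero for $t>4$.

Take a unit eigenvector $u$ of $H$ with eigenvalue $h\in[E,3]$, and let $u'$ be $u$ without its $i$th entry. Then $hu(i)=\langle a_i,u'\rangle$ and $(h-H^{(i)})u'=u(i)a_i$. Splitting $a_i$ according to $\chi$ and $1-\chi$ gives
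$$u(i)\,\Gamma(h)=\langle\chi(H^{(i)})a_i,u\rangle,\qquad\Gamma(h)=h-\int_{t\notin[E,4]}\frac{1-\chi(t)}{h-t}\,d\omega(t).$$
By Bessel's inequality, the sum of $u(i)^2\Gamma(h)^2$ over these eigenvectors is at most $\int\chi^2d\omega$. This is at most the right side of the claim.

The integrand in $\Gamma$ is at most $\operatorname{Re}(z-t)^{-1}$ for $t<E$, and is negative for $t>4$. By (13),
$$\Gamma(h)\ge b_i-\int_{t>E}\frac{t-E}{|z-t|^2}\,d\omega\ge b_i-\frac{\|\Pi_ia_i\|^2}\eta-4\int_{t>4}\frac{d\omega}t.$$
It remains to bound the last integral. Let $\Pi$ be the spectral projection of $H^{(i)}$ on $(4,\infty)$, which has rank $O(D_n)$. The integral is at most
$$2\|p_i\|\,\|(H^{(i)})^{-1}\Pi p_i\|+\|\Pi\xi_i\|^2\lesssim(D_n/n)^{1/2}+D_n/n+L^2/\Delta,$$
by Lemma 7(4) and (5). ∎

*Proof of Theorem 3(b).* Take $\epsilon$ so small that Lemma 8(3,4) gives $b_i\ge\frac34\min\gamma$ whenever it applies with $E\ge E_*-\epsilon$.

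We first show that every $z$ with $E\ge E_*-\epsilon$ and $\mathcal N(z)\ge D_n/\epsilon^2$ is tame. Suppose that such a $z$ is tame. Then $|g_i|\lesssim1$, and $q_i\lesssim\langle q\rangle$ by (14) and Lemma 8(1). Put $x=|G_{ij}/g_i|=|(G^{(i)}a_i)_j|$. By (13), $\|G^{(i)}e_j\|\lesssim(1+x)\langle q\rangle^{1/2}$. By (5), (15) and (16),
$$x\lesssim(D_n/n)^{1/2}\|G^{(i)}e_j\|+o(1)\lesssim\epsilon(1+x).$$
Thus $x\le1$ for small $\epsilon$. The three bounds of $\log n$ in the definition of tameness have improved to constants. They hold at $\eta=1$, so by continuity they persist as $\eta$ decreases, for as long as $\mathcal N\ge D_n/\epsilon^2$. By Lemma 8(2), $\mathcal N$ reaches that level before $\eta$ reaches $1/n$.

Let $v$ be a unit eigenvector of $H^{(i)}$ with eigenvalue $t\in[E_*-\epsilon,4]$. Choosing $\eta$ with $\mathcal N(t+\mathrm i\eta)=D_n/\epsilon^2$ gives
$$v(j)^2\le\eta^2\|G^{(i)}e_j\|^2\lesssim\frac{D_n}{\epsilon^2n}.\tag{19}$$

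Now let $k=\hat D\le\Delta^{1/2}$ and $E=h_k$, and suppose that $E\le3$. Lemma 9 gives $E\ge E_*-\epsilon$. By (19), $L^2\max_j\|\Pi_ie_j\|^2/\Delta=o(k/n)$. So (5) and (7) give
$$\|\Pi_ia_i\|^2\lesssim(k+D_n)/n.\tag{20}$$
Choose $\eta$ with $\mathcal N(z)=(k+D_n)/\epsilon^2$. Lemma 8 gives $\|\Pi_ia_i\|^2/\eta\lesssim\epsilon^2$ and $\eta^2\|G^{(i)}a_i\|^2\lesssim\mathcal N(z)/n$. For a small fixed $\epsilon$, Lemma 10 yields
$$\max_i\nu_i[h_k,3]\lesssim(k+D_n)/n.$$
This bound is vacuous if $h_k>3$, and it also holds for $-H$.

The retained eigenvalues of $H$ of modulus below 3 therefore contribute $O\{(\hat D+D_n)/\Delta^{1/2}\}$ to every $\|\hat X_i\|^2$. Theorem 1 handles the other coordinates. ∎

*Proof of Theorem 3(a).* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, and $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ those of $|H|$. Mirsky's inequality for singular values gives
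$$\Delta^{1/2}\operatorname{err}(\hat D)^2\ge\inf_Q\sum_i\|Q\hat\psi_i-\psi_i\|^2\ge\sum_{k\le\hat D}(\hat\sigma_k^{1/2}-\sigma_k^{1/2})^2+\sum_{k>\hat D}\sigma_k.\tag{21}$$
Since $\sigma_k\ge\Delta^{1/2}|\lambda_k|-K$, consistency requires $\lambda_{\hat D+1}\to0$.

By Lemma 9, $\hat\sigma_k\ge\frac34E_*$ for $k\le\Delta^{1/2}$. Only $O(D_n)$ of the $\sigma_k$ exceed $\frac12E_*$, because $\operatorname{tr}\Sigma(1+\Sigma)^{-1}\lesssim D_n$. The first sum in (21) is therefore at least $c\min(\hat D,\Delta^{1/2})-O(D_n)$. Consistency thus requires $\hat D=o(\Delta^{1/2})$. ∎

*Proof for Example 2.* Here $D_n\asymp\Delta^{1/(2a)}$, and the upper bound is Theorem 3(b). If $\hat D\ge CD_n$ with $C$ large, the preceding proof gives the lower bound $c\hat D/\Delta^{1/2}$, which is the larger term.

Otherwise use the Hoffman–Wielandt inequality, $\sum_k(\sigma_k-\Delta^{1/2}|\lambda_k|)^2\le K^2$. It gives
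$$\sum_{\hat D<k\le2\hat D}\sigma_k\ge c\Delta^{1/2}\hat D^{1-a}-K\hat D^{1/2}\gtrsim\Delta^{1/2}\hat D^{1-a},$$
and (21) completes the proof. ∎

## E. Failure of strong consistency

The graph is now dense, so Lemma 8 and (20) hold without any tameness condition. Fix a small $\epsilon$ and put $N=D_n/\epsilon^2$. By Lemma 8(2), $\mathcal N(E+\mathrm i/n)<N$. There is therefore a continuous curve $z(E)=E+\mathrm i\eta(E)$, for $0\le E\le4$, on which $\mathcal N=N$. All quantities below are evaluated on this curve.

For $\theta<1$, call $E$ *$\theta$-subcritical* if every $b_i$ is positive and
$$S_n(Wb^{-2})\le\theta W.$$

**Lemma 11.** *Fix $\theta<1$, let $\epsilon$ be sufficiently small, and let $\omega_n\to\infty$. There is an integer $k_0\asymp D_n$, with $h_{k_0}<3$, such that the following hold at every $\theta$-subcritical $E$. Constants may depend on $\theta$ and $\epsilon$.*

1. *$\langle q\rangle\lesssim1$, $\ \|G^{(i)}a_i\|\lesssim1$ and $\eta\asymp(D_n/n)^{1/2}$.*
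2. *If $\min_ib_i\ge\omega_n(D_n/n)^{1/2}$, then $E\ne h_{k_0}$.*

*Proof.* Subcriticality gives $\langle Wb^{-2}\rangle\lesssim1$. By (14) and Lemma 8(1), $q\le b^{-2}[1+\{1+O(\epsilon)\}S_nq]$. Multiplying by $W$ and averaging gives
$$\langle Wq\rangle\le O(1)+\{1+O(\epsilon)\}\theta\langle Wq\rangle.$$
For small $\epsilon$ this bounds $\langle q\rangle$, and part 1 follows.

Put $k_0=\lceil K'N\rceil$, where $K'$ is a large constant. Lemma 7(2) gives $h_{k_0}<3$. Suppose that $E=h_{k_0}$ satisfies the hypotheses of part 2. Let $\Pi$ be the spectral projection of $H$ on $[E-\eta,\infty)$, with diagonal $\pi$, and let $\Pi_i$ be as in Lemma 10.

An eigenvector $v$ of $H^{(i)}$ with eigenvalue $t$ satisfies
$$(t-H)v=-\langle a_i,v\rangle e_i.\tag{22}$$
For $t>E$ this gives $\|(I-\Pi)v\|\le|\langle a_i,v\rangle|/\eta$. By (20) and part 1,
$$\|(I-\Pi)\Pi_i\|_{\rm HS}^2\le\|\Pi_ia_i\|^2/\eta^2\lesssim K'=o(D_n).$$
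Consequently $\|V_i^{1/2}\Pi_i\|_{\rm HS}\le\{S_n\pi(Z_i)\}^{1/2}+o\{(D_n/n)^{1/2}\}$. By (6) and (7),
$$\|\Pi_ia_i\|^2\le(1+\epsilon)S_n\pi(Z_i)+O(N/n).$$
The two terms subtracted from $b_i$ in Lemma 10 are $o(b_i)$. That lemma therefore gives
$$\nu_i[E,3]\le b_i^{-2}\{(1+2\epsilon)S_n\pi(Z_i)+O(N/n)\}.$$

At most $2N$ eigenvalues lie in $[E-\eta,E)$, and $O(D_n)$ exceed 3. Multiplying by $W(Z_i)$ and summing over $i$ thus yields
$$\sum_iW(Z_i)\pi_i\le O(N)+(1+2\epsilon)\theta\sum_iW(Z_i)\pi_i.$$
Hence $k_0\le\sum_i\pi_i\le CN$, where $C$ does not depend on $K'$. Taking $K'>C$ gives a contradiction. ∎

*Proof of Theorem 3(c).* Fix a small $\kappa>0$. Since $\min\gamma=0$, there is $E_2\in(E_*,3)$ with $\max m_{E_2}>2/\kappa$. Put $E_1=(E_*+E_2)/2$.

For small $\epsilon$, Lemma 8(3,4) gives $b_i\ge\gamma(Z_i)+(E_1-E_*)/2$ throughout $[E_1,4]$. Since $\gamma\le2$ and $\theta_*\le1$, (12) shows that this interval is $\theta$-subcritical, for some $\theta<1$ depending only on $E_1$. By Lemma 11, $h_{k_0}<E_1$.

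Work at $z(E_1)$. There $\eta\to0$ and $\zeta\to0$, so Lemma 8(3) and (14) give $g_i=1/\hat\gamma(Z_i)+o(1)$. The function $\hat\gamma$ is bounded away from zero and lies in a fixed compact subset of $C(\mathcal Z)$. Hence
$$\hat\gamma+S(1/\hat\gamma)=E_1+o(1)\le E_2.$$
By Lemma 2(1), $1/\hat\gamma\ge m_{E_2}$. Some index $i$ therefore has $\operatorname{Re}g_i\ge1/\kappa$.

Let $l=\lceil\kappa\sqrt n\rceil$, so that $k_0=o(l)$. Let $\hat u_1,\dots,\hat u_n$ be orthonormal eigenvectors for $h_1,\dots,h_n$, and let $\Pi$ project onto the first $l$. We claim that
$$\Pi_{ii}\ge c/(\kappa\sqrt n),\tag{23}$$
with $c>0$ independent of $\kappa$. This is clear if $\Pi_{ii}\ge\eta/(2\kappa)$, because $\eta\sqrt n\to\infty$. Otherwise the first $l$ eigenvectors contribute at most $1/(2\kappa)$ to $\operatorname{Re}g_i$, so
$$\sum_{j>l}\frac{\hat u_j(i)^2}{E_1-h_j}\ge\frac1{2\kappa}.$$

Let $v$ be one of the eigenvectors of $H^{(i)}$ numbered $k_0,\dots,l$. By interlacing, its eigenvalue $t$ lies in $[h_{l+1},E_1)$. Suppose that $\langle a_i,v\rangle\ne0$. Then (22) shows that $\hat u_j(i)=0$ whenever $h_j=t$. As $v(i)=0$, (22) also gives
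$$|\langle\Pi e_i,v\rangle|=|\langle(I-\Pi)e_i,v\rangle|=|\langle a_i,v\rangle|\sum_{j>l,\ h_j<t}\frac{\hat u_j(i)^2}{t-h_j}\ge\frac{|\langle a_i,v\rangle|}{2\kappa}.$$
Let $\Pi'$ project onto these vectors $v$. Bessel's inequality gives $\Pi_{ii}\ge\|\Pi'a_i\|^2/(4\kappa^2)$, while (6) and (7) give $\|\Pi'a_i\|^2\gtrsim l/n$. This proves (23).

An embedding with $\hat D\ge2l$ contains the leading $l$ eigenvectors of $H$ or of $-H$. By Lemma 9, their eigenvalues have modulus at least $E_*/2$. So (23) gives $\max_i\|\hat X_i\|^2\gtrsim1/\kappa$, whereas the $X_i$ are bounded. Letting $\kappa\to0$ sufficiently slowly produces the required sequence. ∎

*Proof of Theorem 4.* The upper bound holds because $\|\hat\psi_i\|^2\le|H|_{ii}\le\|a_i\|\lesssim1$.

For the lower bound, choose $\omega_n\to\infty$ with $\omega_n\le\log n$ and $\omega_n^2D_n=o(\hat D)$. Put $\kappa=\omega_n(D_n/n)^{1/2}$ and $\theta=(1+\theta_*)/2$.

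*Step 1. For small $\epsilon$, every $E$ satisfying*
$$E\ge E_*-\epsilon,\qquad\min_ib_i\ge\kappa,\qquad\langle q\rangle\le\omega_n\tag{24}$$
*is $\theta$-subcritical.*

Under (24) we have $\zeta=o(\kappa)$, so $b_i=\{1+o(1)\}\hat\gamma(Z_i)$. By (18) and Lemma 8(4),
$$\hat\gamma=\gamma+F+F',\qquad F=(E-E_*)_++S_n(m_*-\operatorname{Re}g)_+,\qquad\|F'\|_{C^2}\le C\epsilon^{1/3}.$$
Since $s$ is positive and $C^2$, we have $\|F\|_{C^2}\lesssim\min F$. If $\min F\ge C\epsilon^{1/3}$, then $\hat\gamma\ge\gamma$, and the claim follows from (12). Otherwise $\|\hat\gamma-\gamma\|_{C^2}\lesssim\epsilon^{1/3}$.

In the latter case, surround the finitely many zeros of $\gamma$ by balls of small radius $r$, and take $\epsilon$ small in terms of $r$. Outside these balls, $\hat\gamma\ge(1-r)\gamma$. Inside each of them, $\hat\gamma$ has a minimum $\hat x$, and
$$\hat\gamma(x)-\hat\gamma(\hat x)\asymp\operatorname{dist}(x,\hat x)^2,$$
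with constants independent of $r$.

By Chernoff's bound and a covering argument, every ball of radius $t\in[t_n,1]$ contains $\asymp nt^d$ latent positions, where $t_n=C(\log n/n)^{1/d}$. Some $Z_i$ lies within $t_n$ of $\hat x$, and $\hat\gamma(Z_i)>0$. So $\hat\gamma(\hat x)\ge-O(t_n^2)$. It follows that $\hat\gamma(x)\gtrsim\operatorname{dist}(x,\hat x)^2$ once that distance exceeds a constant multiple of $t_n$.

Use $b_i\ge\kappa$ for the $O(\log n)$ closer points, and sum over dyadic shells for the rest. This gives
$$\frac1n\sum_{Z_i\text{ in the ball}}b_i^{-2}\lesssim\frac{\log n}{n\kappa^2}+\sum_{j\ge0}(2^{-j}r)^{d-4}\lesssim o(1)+r^{d-4}.$$
By (12), $S_n(Wb^{-2})\le(1-r)^{-2}\theta_*W+O(r^{d-4})+o(1)$. Since $d\ge5$, this is at most $\theta W$ for small $r$.

*Step 2. There is a $\theta$-subcritical $E_0>h_{k_0}$ at which some $b_i$ equals $\kappa$.*

At $E=4$, Lemma 8 gives $b_i\ge\gamma(Z_i)+1$. This point is therefore subcritical, and by Lemma 11(1) it satisfies (24) strictly. Let $E_0$ be the least number such that (24) holds throughout $[E_0,4]$.

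By Step 1 and Lemma 11, $\langle q\rangle\lesssim1$ on this interval and $E_0>h_{k_0}$. By Lemma 9, $h_{k_0}>E_*-\epsilon$. The first and third inequalities of (24) are thus strict at $E_0$. By continuity, the second must be an equality.

*Step 3. Localisation.*

Work at $z=z(E_0)$, with $b_i=\kappa$. By (14) and Lemma 11(1), $|\operatorname{Im}(1/g_i)|\lesssim\eta=o(\kappa)$. Hence
$$\int\frac{d\nu_i(t)}{|z-t|}\ge|g_i|\ge\frac1{2\kappa},\qquad\int\frac{d\nu_i(t)}{|z-t|^2}=q_i\lesssim\frac1{\kappa^2}.$$
The region $|z-t|>4\kappa$ contributes at most $1/(4\kappa)$ to the first integral. The Cauchy–Schwarz inequality then gives
$$\nu_i[E_0-4\kappa,\infty)\gtrsim1.$$

Fewer than $k_0$ eigenvalues exceed $E_0$, and at most $17\kappa^2n\langle q\rangle\lesssim\omega_n^2D_n$ lie in $[E_0-4\kappa,E_0]$. So $o(\hat D)$ leading eigenvectors of $H$, all with eigenvalue at least $E_*/2$, place a mass bounded away from zero on one node. The same is true of $-H$, and the embedding contains one of these two families. Therefore $\max_i\|\hat\psi_i\|\gtrsim1$, that is, $\max_i\|\hat X_i\|\gtrsim n^{1/4}$. Since $\mathcal M$ is bounded, the theorem follows. ∎
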